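# AMBIGUITY SETS THE CEILING: WHAT A DIMENSION OF LABEL SPACE BUYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A classifier with very many labels cannot afford a dimension for each. It regresses onto $n$ points in $\mathbb R^d$, with $d\ll n$, and decodes the prediction into a distribution. When nothing says which label should sit where, the regular simplex is the best arrangement of the points, but it needs $d\ge n-1$. We find the ceiling below that dimension. Take any arrangement, any regression that is linear in its targets, and any decoder with convex surprisal. The information gain on a text, averaged over assignments, is then at most $d\ln(1/\mathrm{err})$ plus a term that vanishes as $n$ grows, where $\mathrm{err}$ is the Bayes error on that text. No bound on norms, temperature or numerical precision is assumed. When each text leaves $k$ labels equally likely, the ceiling is $d\ln\frac{k}{k-1}$ and it is the exact capacity: sparse non-negative codes attain it, and random spherical codes reach half of it. For $k=2$ the softmax over distances comes within three bits of it, on the acute sets of discrete geometry. Whatever a geometry collects beyond the ceiling is due to its assignment, and that part is unbounded already in four dimensions. The proof is an entropic form of the Danzer–Grünbaum packing argument.

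## 1 INTRODUCTION

**A prediction is a blend of label points.** Consider a text that could equally well express joy or love. Least squares sends it halfway between the two label points, and the decoder must recover both labels from the midpoint. On the simplex it always can. In low dimension the midpoint may lie nearer to a third label. Counting gives no limit here, because coordinates are real numbers: on the line, with points $2,4,8,\dots$, every midpoint identifies its pair. The question is how much a decoder of the usual kind can read.

**The known ceiling does not see the dimension.** Anonymous (2027) splits the information gain of a label geometry into a reference level, a gain from the arrangement of the points, and a gain from the assignment of labels to them. That paper proves that at fixed temperature the first two parts together never exceed what the simplex collects. It also notes that no geometry attains this bound when $d<n-1$, and that its expansion around the simplex misses the level of low-dimensional geometries. If each text leaves $k$ labels equally likely, the simplex can collect all $\ln(n/k)$ nats. The bound therefore leaves open whether a clever arrangement in a few dimensions could do the same.

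**Contributions.** Output codes, superposition, packing arguments and channel coding each supply part of the background (Appendix B). We add three results.

1. **A ceiling in every dimension (Section 3).** For every task, the reference level and the arrangement gain together are worth at most $\ln(1/\mathrm{err})$ per dimension, up to a remainder that vanishes with $n$.
2. **Geometries that reach it (Section 4).** The ceiling is the exact capacity for $k$-way ambiguity, for every $k$ and $d$. For two-way ambiguity the distance decoder itself reaches it, up to three bits.
3. **What is left to the assignment (Section 4).** Knowing a taxonomy of the confusions raises the ceiling only by the entropy of the taxonomy. Knowing a colouring of them can remove it.

**Scope.** The paper is theoretical and concerns many labels; at $n=17$ the remainder makes the bound vacuous. We do not determine the best constant for softmax decoders when $k\ge3$. We place it between one half of the ceiling and the ceiling.

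## 2 THE MEASURE: LINEAR PREDICTIONS, CONVEX DECODERS, THE FIBRE MEAN

**A text is a score vector and a posterior.** A geometry $Z$ has rows $z_1,\dots,z_n\in\mathbb R^d$, and an assignment $\pi\in S_n$ puts label $i$ at $z_{\pi(i)}$. A text $x$ has a posterior $p$ over labels and a score vector $g\in\mathbb R^n$, and its prediction is

$$\hat y_\pi=\sum_i g_i\,z_{\pi(i)} .\tag{1}$$

The scores do not depend on $\pi$, and nothing else is asked of them. Ridge on a frozen encoder has this form, as do kernel regression and nearest-neighbour averaging. So does a network trained to the population optimum of the squared loss, for which $g=p$. The Bayes error of the text is $\mathrm{err}(x)=1-\max_y p_y$.

**A decoder is a family of convex code lengths.** A *convex decoder* consists of convex functions $\ell_1,\dots,\ell_n:\mathbb R^d\to[0,\infty]$ with

$$\sum_j e^{-\ell_j(\theta)}\le1\qquad\text{for every }\theta\in\mathbb R^d.\tag{2}$$

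Here $\ell_j(\theta)$ is the surprisal of point $j$ at the prediction $\theta$, and equation 2 is Kraft's inequality. The *distance decoder* of Anonymous (2027), the softmax of $-\|\theta-z_j\|^2/\tau$, is convex at every temperature. Other examples are a softmax with arbitrary output vectors and biases, a hierarchical softmax, and a multinomial probit. The decoder may depend on $Z$ and on the text, but not on $\pi$. This extends the convention of a fixed temperature.

**The quantity to bound is the mean over assignments.** We work in nats. With $\pi$ uniform on $S_n$, set

$$\mathrm{IG}(x,\pi)=\ln n-\sum_y p_y\,\ell_{\pi(y)}(\hat y_\pi),\qquad M_1(x)=\mathbb E_\pi \mathrm{IG}(x,\pi),\qquad M_1=\mathbb E_xM_1(x).\tag{3}$$

The *fibre mean* $M_1$ is the reference level plus the arrangement gain, and the rest of the information gain is the assignment gain. A macro average is the case in which the data are reweighted to make the labels equally likely.

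A task is *$k$-flat* if every posterior is uniform on $k$ labels and $g=p$. For a given geometry and decoder, all $k$-flat tasks have the same $M_1$.

## 3 THEORY: THE BAYES ERROR PRICES A DIMENSION

**No arrangement collects more than $\ln(1/\mathrm{err})$ per dimension.** The hypotheses are equations 1 and 2 and the convexity of the decoder.

**Theorem 1 (the ceiling).** *Let $p_y\le a<1$ for every label $y$, and let $k=\lceil1/a\rceil$. For every geometry in $\mathbb R^d$, every score vector and every convex decoder,*

$$M_1(x)\ \le\ d\ln\frac1{1-a}+\frac{(d+1)\,k\,(\ln n+d+3)}{n}.\tag{4}$$

*Consequently, for every task,*

$$M_1\ \le\ \mathbb E_x\min\Big\{d\ln\frac1{\mathrm{err}(x)},\ \ln n\Big\}+4(d+1)\sqrt{\frac{\ln n+d+3}{n}}.\tag{5}$$

For example, take a million labels and a 10-flat task. The simplex can collect 16.6 bits. In 64 dimensions no arrangement has a fibre mean above 9.81 bits.

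If all $k$-sets of labels are equally likely, every assignment scores the same. The theorem then bounds the whole information gain, even when the geometry, the decoder and its temperature are all trained.

**The proof builds a noisy channel out of a noiseless prediction.** Appendix A has the full argument. The mechanism is easiest to see in a simpler model, where label $i$ receives an independent uniform row $z_{J_i}$ of a centred geometry. Write $S=\sum_i g_iz_{J_i}$, let $J$ be a fresh uniform index, and put $t=\sum_yp_yg_y$. For any convex functions $\psi_j$,

$$\begin{aligned}
\mathbb E\sum_yp_y\psi_{J_y}(S)&=\mathbb E\sum_yp_y\,\psi_J\big(S+g_y(z_J-z_{J_y})\big)\\
&\ge\mathbb E\,\psi_J\Big(tz_J+\sum_i(1-p_i)g_iz_{J_i}\Big)\ \ge\ \mathbb E\,\psi_J\big(tz_J+(1-a)S\big).
\end{aligned}$$

The equality exchanges $J$ with $J_y$. The first inequality is Jensen's, over the unknown label. The second shrinks independent centred terms.

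Now replace $S$ on the right by its *log-concave projection* $W$, whose density $e^{-V}$ is the maximum-likelihood log-concave fit to $S$. This replacement increases no convex expectation, and the differential entropy of $W$ is $h(W)=\mathbb EV(S)$. Put $Y=tz_J+(1-a)W$.

Taking $\psi_j=\ell_j$ shows that the decoder reads $J$ from $Y$ at least as well as it reads the label from the prediction. The gain is therefore at most $I(J;Y)$. Taking $\psi_j=V$ shows that $h(Y)\le \mathbb EV(Y)\le h(W)$. Hence

$$I(J;Y)=h(Y)-h\big((1-a)W\big)\le d\ln\frac1{1-a}.$$

The noise $W$ is fitted to the geometry, which is why no scale appears in the bound.

**Both structural hypotheses are needed.** Without convexity, the points $z_j=2^j$ solve every $k$-flat task on the line. Without linearity in the targets, an unconstrained encoder can fit every $k$-flat posterior with a softmax on a neighbourly polytope in $2k$ dimensions (Zucchet et al., 2026).

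## 4 RESULTS: WHICH GEOMETRIES REACH THE CEILING, AND WHAT ASSIGNMENT ADDS

| geometry | decoder | $M_1/d$ on a $k$-flat task |
|---|---|---|
| any | any convex decoder | at most $\ln\frac k{k-1}$ |
| sparse, non-negative | one-sided convex decoder | $\ln\frac k{k-1}$ |
| acute set ($k=2$) | distance decoder | $\ln2$ |
| random on the sphere | distance decoder | $\frac12\ln\frac k{k-1}$ |

Table 1: **Nats per dimension**, as $n\to\infty$ and then $d\to\infty$. The first two rows hold at each fixed $d$.

**On flat tasks the ceiling is the capacity.** Let $C(n,d,k)$ be the supremum of $M_1$ on a $k$-flat task, over all geometries in $\mathbb R^d$ and all convex decoders.

**Theorem 2 (the capacity).** *Let $n\to\infty$ with $2\le k=n^{o(1)}$. Uniformly in $d\ge1$,*

$$C(n,d,k)=(1+o(1))\min\Big\{d\ln\frac k{k-1},\ \ln n\Big\}.\tag{6}$$

To keep a fraction $\alpha$ of the information, about $\alpha\ln n/\ln\frac k{k-1}$ dimensions are therefore necessary and sufficient. For large $k$ this is $\alpha k\ln n$.

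The geometry that attains the bound has independent coordinates, each exponential with probability $1/k$ and zero otherwise. Its decoder rejects any point that exceeds $k\hat y$ in some coordinate.

**For two-way ambiguity the distance decoder buys one bit per dimension.** A set is *acute* if any three of its points form an acute triangle. Equivalently, the midpoint of any pair is strictly nearer to that pair than to any other point.

**Theorem 3 (the distance decoder).** *On a 2-flat task with the distance decoder,*

$$\min\{d,\log_2n\}-3\ \le\ \sup_{Z,\tau}\frac{M_1}{\ln2}\ \le\ \min\{d,\log_2n\}+O\Big(\frac{\ln^2n}{n}\Big).\tag{7}$$

*For $d\ge4$ and $n=2^{d-1}$, the cube $\{0,1\}^{d-1}\times\{0\}$ collects at most $(d-1)/2$ bits at every temperature. There are geometries arbitrarily close to it whose $M_1$ tends to $d-2$ bits as $\tau\to0$.*

At the best temperature, the arrangement gain is thus discontinuous in the Gram matrix. Anonymous (2027) reports that two Gram scalars miss its level. The same is true of every continuous function of that matrix.

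**Random directions stop halfway.** The next statement is the nearest-neighbour rate of Lapidoth (1996) in the present setting. We include it as the baseline.

**Proposition 4 (the sphere).** *Fix $k\ge2$ and draw the rows independently from the unit sphere. On a $k$-flat task, with the distance decoder at $\tau=2/(\beta d)$,*

$$\max_{\beta>0}\ \lim_{d\to\infty}\lim_{n\to\infty}\frac{\mathbb EM_1}{d}=\frac12\ln\frac k{k-1}.$$

**The Bayes error is the right parameter beyond flat tasks.** For any posterior the ceiling can be approached within $0.6$ nats per dimension, so it is asymptotically exact as the error becomes small.

**Proposition 5 (any posterior).** *Let $n=q^d$ and $\mathrm{err}(x)>0$, and let $g$ be the indicator of a most likely label. On the grid $\{1,\dots,q\}^d$ there is a convex decoder, depending on the text only through $\mathrm{err}(x)$, with*

$$M_1(x)\ge d\Big(\ln\frac1{\mathrm{err}(x)}-0.6-\frac3{q\,\mathrm{err}(x)}\Big).$$

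**A colouring can be worth far more than a taxonomy.** Divide the labels into $m$ blocks of equal size. Let $M_1^{\mathrm{blk}}$ be the mean gain when labels are permuted only inside their blocks. This is the null that concedes a partition in Anonymous (2027).

**Proposition 6 (two kinds of partition).**

*(a) Suppose each posterior lies inside one block and is bounded by $a<1$. Then $M_1^{\mathrm{blk}}$ is at most $\ln m$ plus the right side of equation 4 with $n/m$ in place of $n$.*

*(b) Suppose the task is $k$-flat and no posterior contains two labels of the same block. Then some geometry in dimension $2m$ has $M_1^{\mathrm{blk}}\to\ln(n/k)$ under the distance decoder as $\tau\to0$.*

Take $k=m=2$ in (b), so that the graph of confusions is bipartite. In four dimensions every arrangement has a fibre mean of at most $4+o(1)$ bits, while the right assignment approaches $\log_2n-1$ bits. It does so by making confusable labels orthogonal, whereas the usual design puts them close together.

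**Accuracy would not reveal the ceiling.** Under a fully random assignment, the geometry of (b) ranks the correct $k$ labels first with probability at least $1-\binom k2/m$, whatever $n$ is. Theorem 1 still applies to it. At a temperature low enough to profit from those successes, the rare failures cost more than the successes earn.

## 5 CONCLUSION

Without knowledge of the assignment, a dimension of label space is worth at most the logarithm of the inverse Bayes error. For flat ambiguity this rate is exact. With dimension and ambiguity fixed, the arrangement contributes a bounded amount as the labels multiply, and any gain that keeps growing comes from the assignment. Two questions remain open: the constant for softmax decoders when $k\ge3$, and the exact capacity of an uneven posterior.

**The same capacity governs pooled embeddings.** A $k$-flat prediction is the mean of $k$ random items from a vocabulary, as in mean pooling or in the superposition of features. By Theorem 2, a convex readout below saturation saves $kd\ln\frac k{k-1}$ nats in naming the $k$ items, and to leading order it can save no more. As $k$ grows this is one nat per real coordinate, at any precision. Random directions read by distance give half a nat.

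## A PROOFS, IN THE ORDER OF THE STATEMENTS

### A.1 FOUR PUBLISHED FACTS

**Fact 1** (Dümbgen et al., 2011, Theorem 2.2 and Remark 2.3). Let $S$ be a finitely supported random vector whose support affinely spans $\mathbb R^d$. There is a probability density $f=e^{-V}$, with $V$ convex, bounded on the convex hull of the support and infinite off it, such that $W\sim f$ satisfies

$$\mathbb E\psi(W)\le\mathbb E\psi(S)\ \text{ for all convex }\psi:\mathbb R^d\to\mathbb R,\qquad \mathbb EV(W)=\mathbb EV(S).$$

This $V$ minimises $\mathbb EV(S)+\ln\int e^{-V}$ over convex functions. The two properties are its first-order conditions.

**Fact 2** (Bobkov & Madiman, 2011). If $W$ has a log-concave density $e^{-V}$ on $\mathbb R^d$, then $\mathbb EV(W)-\inf V\le d$.

**Fact 3** (Strassen, 1965). If integrable random vectors satisfy $\mathbb E\psi(W)\le\mathbb E\psi(S)$ for all convex $\psi$, they have a coupling with $\mathbb E[S\mid W]=W$.

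**Fact 4** (Hardy–Littlewood–Pólya and Rado; see Marshall et al., 2011). Let $u,v\in\mathbb R^N$ have equal sums. Then $u$ is a convex combination of permutations of $v$ if and only if, for each $j$, the $j$ largest entries of $u$ sum to at most the $j$ largest entries of $v$.

### A.2 THE TRUE LABEL CAN BE MOVED TO A SPARE SLOT

Section 3 shrank independent terms. Under a permutation the terms are dependent, and the first lemma bounds the cost.

**Lemma 7 (shrinking).** *Let $N\ge2k$. Let $v\in\mathbb R^N$ have at most $k$ non-zero entries, and let $u_i=c_iv_i$ with $c_i\in[0,1]$. For some $b\in\mathbb R$, the vector $(1-k/N)u+b\mathbf 1$ is a convex combination of permutations of $v$.*

*Proof.* Choose $b$ to make the sums equal. Let $T_j(v)$ be the sum of the $j$ largest entries, and put $D_j(v)=T_j(v)-\frac jN\sum_iv_i$. By Fact 4 it suffices to show that $(1-k/N)D_j(u)\le D_j(v)$.

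Since $D_j(v)=D_{N-j}(-v)$, we may assume $j\le N/2$. There are at least $N-k\ge j$ zeros, so the $j$ largest entries are non-negative. Let $P$ and $Q$ be the sums of the positive and of the negative parts. Then

$$D_j=T_j-\tfrac jNP+\tfrac jNQ,$$

and none of $T_j,P,Q$ is larger for $u$ than for $v$.

If $j\ge k$, then $T_j=P$, and so $0\le D_j(u)\le D_j(v)$. If $j<k$, then $jP\le kT_j$, and so

$$D_j(v)\ge(1-k/N)\big(T_j(v)+\tfrac jNQ(v)\big)\ge(1-k/N)D_j(u).\qquad\square$$

**Lemma 8 (exchange).** *Let $\sum_jz_j=0$ and $n\ge2k+1$. Let $p$ and $g$ vanish outside $\{1,\dots,k\}$, with $p_y\le a<1$. Put $S=\sum_ig_iz_{\pi(i)}$ and $c=(1-a)\big(1-\frac k{n-1}\big)$. There is $t\in\mathbb R$ such that, for all convex $\psi_1,\dots,\psi_n:\mathbb R^d\to[0,\infty]$,*

$$\mathbb E\,\psi_{\pi(n)}\big(tz_{\pi(n)}+cS\big)\ \le\ \mathbb E\sum_yp_y\,\psi_{\pi(y)}(S).\tag{8}$$

*Proof.* For $v\in\mathbb R^n$ define $F(v)=\mathbb E\,\psi_{\pi(n)}\big(\sum_iv_iz_{\pi(i)}\big)$. This function is convex and symmetric in its first $n-1$ arguments. It is unchanged when a constant is added to all $n$ arguments, because the rows sum to zero.

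Composing $\pi$ with the transposition of $y$ and $n$ preserves its law, and $g_n=0$. The right side of equation 8 therefore equals

$$\sum_yp_yF\big(g+g_y(e_n-e_y)\big).$$

By convexity this is at least $F(v)$, where $v_i=(1-p_i)g_i$ for $i<n$ and $v_n=\sum_yp_yg_y$.

Apply Lemma 7 to the first $N=n-1$ coordinates, with $u_i=(1-a)g_i$. For some $b$,

$$F(v)\ge F(cg_1+b,\dots,cg_{n-1}+b,\,v_n)=F(cg_1,\dots,cg_{n-1},\,v_n-b).$$

Take $t=v_n-b$, which does not depend on the $\psi_j$. $\square$

### A.3 THE CEILING

**Proof of Theorem 1.** Write $L=\mathbb E\sum_yp_y\ell_{\pi(y)}(\hat y_\pi)$, so that $M_1(x)=\ln n-L\le\ln n$. We may assume $L<\infty$. We may also assume $n\ge2k+1$, since otherwise the remainder in equation 4 exceeds $\ln n$.

*(a) Centre the geometry.* Subtracting the centroid from every row shifts the prediction by a vector that does not depend on $\pi$. Absorb this shift into the decoder, and assume $\sum_jz_j=0$.

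*(b) Reduce to $k$ labels.* The loss is linear in $p$. Among posteriors bounded by $a$, it is smallest when the mass is placed greedily on the labels with the smallest $\mathbb E\ell_{\pi(y)}(\hat y_\pi)$. So we may assume that $p$ vanishes outside $\{1,\dots,k\}$.

Condition on $\omega=(\pi(1),\dots,\pi(k))$. By Jensen's inequality, replacing $g_{k+1},\dots,g_n$ by their mean does not increase $L$. Subtracting that mean from all the scores changes no prediction. So we may assume that $g$ also vanishes outside $\{1,\dots,k\}$. The prediction is now a function $S=s(\omega)$, with $\omega$ uniform on the set $\Omega$ of $k$-tuples of distinct indices.

*(c) Reduce to full dimension.* If $S\equiv0$, then $L=\frac1n\sum_j\ell_j(0)\ge\ln n$ by equation 2, and we are done. Otherwise some $g_i\ne0$, and each $g_i(z_j-z_{j'})$ is a difference of two values of $S$. The support of $S$ then affinely spans the linear span of the rows. Since equation 4 increases with $d$, we may take that span to be $\mathbb R^d$.

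*(d) Write the noise as a mixture of few tuples.* Take $f=e^{-V}$ and $W$ from Fact 1, and put $V_0=V-\inf V$. By Facts 1 and 2,

$$\mathbb EV_0(S)=\mathbb EV_0(W)\le d.$$

By Fact 3, couple $W$ with $\omega$ so that $\mathbb E[s(\omega)\mid W]=W$. The conditional law of $\omega$ then lies in the polytope of probability vectors $\lambda$ on $\Omega$ with $\sum_\omega\lambda_\omega s(\omega)=W$. This polytope is cut from an orthant by $d+1$ equations, so each vertex has at most $d+1$ non-zero entries.

Write the conditional law as an average of vertices, and draw a vertex $\Lambda$ accordingly. The decomposition can be chosen semialgebraic, hence measurable. We obtain

$$W=\sum_\omega\Lambda_\omega s(\omega),\qquad\mathbb E\Lambda_\omega=\frac1{|\Omega|},\qquad|\operatorname{supp}\Lambda|\le d+1.$$

*(e) Add an independent label.* Let $J$ be uniform on $\{1,\dots,n\}$ and independent of $\Lambda$. With $t$ and $c$ from Lemma 8, put $Y=tz_J+cW$. Let $G$ be the event that $J$ occurs in no tuple of $\operatorname{supp}\Lambda$. Then

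$$\Pr(G^c\mid\Lambda)\le\eta:=\frac{(d+1)k}n.\tag{9}$$

For non-negative convex $\psi_j$, Jensen's inequality gives

$$\psi_J(Y)\mathbf 1_G\le\sum_\omega\Lambda_\omega\,\psi_J\big(tz_J+c\,s(\omega)\big)\mathbf 1_{\{J\notin\omega\}}.$$

The expectation of the right side is $1-k/n$ times the left side of equation 8. Apply Lemma 8 with $\psi_j=\ell_j+V_0$:

$$\mathbb E\big[(\ell_J(Y)+V_0(Y))\mathbf 1_G\big]\le L+\mathbb EV_0(W).\tag{10}$$

*(f) Compare volumes.* Define

$$\xi=\ln n+d\ln c-\ell_J(Y)-V_0(Y)+V_0(W).$$

The substitution $\theta=tz_j+cw$ and equation 2 give

$$\mathbb Ee^\xi\le\sum_j\int c^d\,e^{-\ell_j(tz_j+cw)}f(tz_j+cw)\,dw=\int\sum_je^{-\ell_j(\theta)}f(\theta)\,d\theta\le1.$$

Hence $\mathbb E[\xi\mathbf 1_G]\le\mathbb E[(e^\xi-1)\mathbf 1_G]\le\Pr(G^c)\le\eta$. Combining this with equations 10 and 9,

$$\Pr(G)(\ln n+d\ln c)\le\eta+L+\mathbb E[V_0(W)\mathbf 1_{G^c}]\le L+\eta(d+1).$$

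Since $\ln c<0$, the left side is at least $(1-\eta)\ln n+d\ln c$. Therefore

$$\ln n-L\le d\ln(1/c)+\eta(\ln n+d+1).$$

Finally, $k/(n-1)\le\frac12$ and $n\ge5$, so $-\ln\big(1-\frac k{n-1}\big)\le\frac{2k\ln2}{n-1}\le\frac{2k}n$. Thus $d\ln(1/c)\le d\ln\frac1{1-a}+2\eta$, which proves equation 4.

*(g) Average over texts.* Put $\kappa=\ln n+d+3$. If $\kappa>n$, then $4(d+1)\ge\max\{8,\,4(n-\ln n-2)\}\ge\ln n$, and equation 5 is trivial.

Otherwise let $r=\lceil\sqrt{n/\kappa}\,\rceil$. For a text with positive error, use equation 4 with $a=\max\{1-\mathrm{err}(x),\,1/(r+1)\}$. Then $k\le r+1\le3\sqrt{n/\kappa}$ and $\ln\frac1{1-a}\le\ln\frac1{\mathrm{err}(x)}+\frac1r$. The excess over $d\ln\frac1{\mathrm{err}(x)}$ is at most $4(d+1)\sqrt{\kappa/n}$. Together with $M_1(x)\le\ln n$, this gives equation 5. $\square$

### A.4 THE CAPACITY

**Proof of Theorem 2.** Put $R=d\ln\frac k{k-1}$, so that $R\ge d/k\ge1/k$.

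*(a) Upper bound.* Always $C\le\ln n$. If $R\le\ln n$, then $d\le k\ln n=n^{o(1)}$, and the remainder in equation 4 is $n^{-1+o(1)}=o(R)$.

*(b) The geometry.* Unused coordinates can be set to zero, so for the lower bound we may assume $R\le\ln n+1$. Draw all entries of $Z$ independently, equal to $0$ with probability $1-1/k$ and standard exponential otherwise. With $\lambda=1/(k-1)$ and inequalities read coordinatewise, define

$$r(z,\theta)=\exp\big(R+\|z\|_1-\lambda\|\theta-z\|_1\big)\,\mathbf 1_{\{\theta\ge z\}}.$$

This function is log-concave in $\theta$. For each $\theta\ge0$ a random row has $\mathbb E\,r(z,\theta)=1$, because in one coordinate

$$\frac k{k-1}\Big[\frac{k-1}ke^{-\lambda\theta}+\frac1k\int_0^\theta e^{-\lambda(\theta-u)}du\Big]=1.$$

*(c) The decoder.* Put $\epsilon=1/(k\ln n)$ and $B=\epsilon^2n/(3(d+1)\ln n)$, so that $\ln B=(1-o(1))\ln n$. Define the convex functions

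$$\ell_j(\hat y)=\ln\big((1+2\epsilon)n\big)-\ln\min\{r(z_j,k\hat y),B\}.$$

We claim that equation 2 holds with probability at least $1-1/n$.

Given $\theta$, let $\theta'$ be the coordinatewise maximum of the rows with $z_j\le\theta$. If there are no such rows, every $r(z_j,\theta)$ is zero. Otherwise $r(z_j,\theta')\ge r(z_j,\theta)$ for all $j$. It therefore suffices to check the $n^d$ corners whose $i$-th coordinate is that of a row $j_i$.

Fix $j_1,\dots,j_d$ and condition on those rows. They contribute at most $dB\le\epsilon n$ to $\sum_j\min\{r(z_j,\theta'),B\}$. The other terms are independent, lie in $[0,B]$ and have mean at most one. By Chernoff's bound, their sum exceeds $(1+\epsilon)n$ with probability at most $e^{-\epsilon^2n/(3B)}=n^{-d-1}$. A union bound proves the claim.

*(d) The gain.* Let

$$X=\ln r(z_1,z_1+\dots+z_k)=R+\|z_1\|_1-\lambda\sum_{i=2}^k\|z_i\|_1.$$

Then $\mathbb EX=R$. Each entry of $Z$ has variance at most $2/k$, so $\operatorname{Var}X\le2d/(k-1)\le4R$.

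Averaged over the random geometry, the expression for $M_1$ in equation 3 equals $\mathbb E\min\{X,\ln B\}-\ln(1+2\epsilon)$. With $D=|R-\ln B|$, the Cauchy–Schwarz inequality gives

$$\mathbb E\min\{X,\ln B\}\ge\tfrac12\big(R+\ln B-\sqrt{D^2+4R}\big)\ge\min\{R,\ln B\}-\min\{\sqrt R,\ R/D\}.$$

The last term is $o(R)$: use $R/D$ when $R\le\frac12\ln B$, and $\sqrt R$ otherwise.

The expression for $M_1$ never exceeds $\ln n$, so the geometries that violate equation 2 contribute at most $(\ln n)/n$ to its mean. Both this quantity and $\ln(1+2\epsilon)$ are $o(1/k)$, hence $o(R)$. Some geometry therefore satisfies equation 2 and has $M_1\ge(1-o(1))\min\{R,\ln n\}$. $\square$

### A.5 THE DISTANCE DECODER

**Proof of Theorem 3.** The upper bound is trivial if $d\ge\log_2n$. Otherwise it is equation 4 with $a=1/2$. The other claims use the identity

$$\Big\|w-\frac{u+v}2\Big\|^2-\Big\|u-\frac{u+v}2\Big\|^2=\langle u-w,\,v-w\rangle.\tag{11}$$

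*(a) There are acute sets arbitrarily close to the cube.* This construction is due to Gerencsér & Harangi (2019), and we repeat it for completeness. Move the vertices of $\{0,1\}^{d-1}\times\{0\}$ one at a time. By symmetry, the vertex being moved is the origin. Send it to $w=(\delta,\dots,\delta,\sqrt{(d-1)\delta})$ with $0<\delta<1/d$. For distinct unmoved vertices $u,v$,

$$\langle u-w,v-w\rangle\ge(1-\delta)\langle u,v\rangle+(d-1)\delta^2>0,$$

because $\|u\|_1+\|v\|_1\le d-1+\langle u,v\rangle$. Also

$$\langle w-u,v-u\rangle=\langle u,u-v\rangle+\delta(\|v\|_1-\|u\|_1)>0.$$

Indeed, the first term is a non-negative integer, and if it is zero then $\|v\|_1>\|u\|_1$. Each triangle thus becomes acute when its first vertex moves. It stays acute if the later moves are small enough.

*(b) Lower bound.* Spread the $n$ rows as evenly as possible over these $2^{d-1}$ sites. By equation 11, as $\tau\to0$ the decoder becomes uniform on the rows at the sites of the two possible labels. There are at most $2\lceil n/2^{d-1}\rceil$ such rows. The limiting gain is $\log_2n-1$ bits if $n\le2^{d-1}$, and at least $d-3$ bits otherwise. At $n=2^{d-1}$ it is $d-2$ bits.

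*(c) The cube.* The midpoint of two vertices at Hamming distance $H$ is equidistant from the $2^H$ vertices of the subcube they span. The surprisal is therefore at least $H$ bits at any temperature. The mean of $H$ over distinct pairs is at least $(d-1)/2$, so the gain is at most $(d-1)/2$ bits. $\square$

### A.6 THE SPHERE, THE GRID AND THE BLOCKS

**Proof of Proposition 4.** Up to a common constant, the logits are $\beta d\langle\hat y,z_j\rangle$. Let $\varphi_d(u)=\frac1d\ln\mathbb Ee^{du\zeta}$, where $\zeta$ is one coordinate of a uniform unit vector. By the law of large numbers and bounded convergence,

$$\lim_{n\to\infty}\mathbb EM_1/d=\beta/k-\mathbb E\varphi_d(\beta\|\hat y\|).$$

The density of $\zeta$ is proportional to $(1-s^2)^{(d-3)/2}$. Laplace's method gives $\varphi_d(u)\to\max_s[us+\frac12\ln(1-s^2)]$. Each $\varphi_d$ is 1-Lipschitz, and $\|\hat y\|\le1$ tends to $k^{-1/2}$ in probability. The double limit is therefore

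$$\frac\beta k-\max_{|s|<1}\Big[\frac{\beta s}{\sqrt k}+\frac12\ln(1-s^2)\Big].$$

The choice $s=k^{-1/2}$ bounds this by $\frac12\ln\frac k{k-1}$. That choice is the maximiser when $\beta=k/(k-1)$. $\square$

**Proof of Proposition 5.** Write $\epsilon=\mathrm{err}(x)$ and $\lambda=3/(\epsilon q)$. Let $e^{-\ell_j(\theta)}$ be the integral of the density $u\mapsto(\lambda/2)^de^{-\lambda\|u-\theta\|_1}$ over the unit cube centred at $z_j$. A convolution of log-concave functions is log-concave, and the cubes have disjoint interiors, so this is a convex decoder. It satisfies

$$\ell_j(\theta)\le d\ln(2/\lambda)+\lambda\|z_j-\theta\|_1+\lambda d/2.$$

With probability $1-\epsilon$ the true label sits at the prediction. Otherwise the two form a uniform pair of distinct grid points, at mean $\ell_1$ distance $d\,\frac{q^2-1}{3q}\cdot\frac n{n-1}\le d(q+1)/3$. Hence

$$\frac{M_1(x)}d\ge\ln\frac3{2\epsilon}-1-\frac1q-\frac3{2\epsilon q}.$$

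The claim follows from $\ln(2e/3)<0.6$. $\square$

**Proof of Proposition 6.** (a) Fix a text and the block that carries its posterior. By Jensen's inequality, averaging the prediction over the permutations of the other blocks does not increase the loss. Those blocks then contribute a fixed shift, which we absorb into the decoder. Its restriction to the $n/m$ points of the block is a convex decoder. Apply equation 4 to that block and add $\ln m$.

(b) Put each block at distinct points of its own unit circle, with the $m$ circles in mutually orthogonal planes. This is Lenz's configuration (Erdős, 1960). The $k$ possible labels lie on different circles, so $\langle\hat y,z_j\rangle\le1/k$, with equality exactly for those labels. All radii are equal, so the decoder tends to the uniform law on them as $\tau\to0$. $\square$

Under a fully random assignment, two given labels share a circle with probability at most $1/m$. A union bound gives the statement about accuracy in Section 4.

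## B RELATED WORK: FOUR LINES THAT MEET AT THE CEILING

**Output coding poses the question.** The fibre mean and the split into arrangement and assignment are from Anonymous (2027). Evron et al. (2023) show experimentally that the assignment matters. Daniely et al. (2012) prove that randomly assigned output codes have large approximation error when the labels are too many for the binary classifiers used. Their obstruction lies in the hypothesis class, whereas Theorem 1 holds even for perfect scores. Hsu et al. (2009) regress onto $O(k\log n)$ random projections and decode by sparse recovery.

**Work on superposition gives constructions and worst-case converses.** Frady et al. (2018) compute the information stored by random codes. Vompa (2026) shows that $O(k\log n)$ dimensions suffice for linear readout with high probability. Garg et al. (2026) prove that $\Omega\big(\frac{k^2}{\log k}\log\frac nk\big)$ dimensions are needed to read every $k$-sparse vector linearly. That bound is driven by the worst support and does not apply on average. We know of no earlier converse for the average log loss that covers all codes at unlimited precision.

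**Packing arguments supply the idea of the proof.** Danzer & Grünbaum (1962) bound a set without obtuse angles by $2^d$ points, by packing half-size copies of its convex hull. Naszódi et al. (2023) use copies of ratio $k/(k+1)$ to bound antipodal sets of rank $k$ by $k\big(\frac{k+1}k\big)^d$. Both require an exact geometric condition on every tuple. Theorem 1 replaces that condition by an average loss, and the hull by the log-concave projection. Bounding the entropy of an average through the convexity of $-\ln f$ is a device of Cover & Zhang (1994).

**The attaining codes have known ancestors.** The mixture of an atom and an exponential in Theorem 2 is the optimal input for additive exponential noise (Verdú, 1996). The one-sided test is that of the count-min sketch (Cormode & Muthukrishnan, 2005). Li et al. (2014) use such a test to recover non-negative sparse vectors from about $k\ln n$ measurements. The acute sets are those of Gerencsér & Harangi (2019). What this paper adds is the converse, together with the convex decoder that makes the exponential code meet it.
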